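# Approximation Schemes and Lower Bounds for Margin-Rescaled SVM Learning of Markov Networks with Small Separators and Bounded Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a structural support vector machine (SVM) for a Hidden Markov Network with arbitrary pairwise potentials involves an NP-hard recognition task, even on the image grid. This report shows that the learning problem nevertheless has an approximation scheme. We consider margin re-scaling with the Hamming loss. We assume a bound $B$ on the coupling of the optimal classifier, that is, on the total strength of the pairwise interactions at one pixel. The unary potentials and the regularization constant are unrestricted.

On planar graphs with $K$ labels, the proposed algorithm minimizes the exact SVM objective within a factor $1+\varepsilon$ in time $K^{O(1+B/\varepsilon)}$ times a polynomial. On every subgraph-closed class with separators of size $O(N^a)$, $0<a<1$, the exponent of $K$ is $O((1+B/\varepsilon)^{a/(1-a)})$. Under the Gap Exponential Time Hypothesis, and for general features, the planar exponent is optimal up to a constant factor. The power $a/(1-a)$ cannot be lowered for any class whose separator exponent is $a$.

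For the translation-invariant grid model, no coupling bound has to be assumed if all conditional label probabilities are bounded away from zero and the training set has enough pixels. With high probability the algorithm then also certifies its relative duality gap. In contrast, slack re-scaling is NP-hard to approximate within a factor 2 on grids with bounded coupling.

## 1 Introduction

The structural SVM [27] learns a classifier by solving a quadratic programming (QP) task with one constraint for each example and each possible output. Solvers access these constraints through a loss-augmented recognition task. For a Hidden Markov Network (HMN) this task is a max-sum problem, which is NP-hard on the pixel grid.

Franc and Hlaváč [8] trained a grid HMN with unrestricted pairwise potentials by running their QP solver with an approximate max-sum algorithm. They pointed out that the distance of the result from the optimum is then unknown. We ask when a general HMN can be learned efficiently with a guarantee relative to the optimum of the exact SVM.

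Earlier work avoids the hard recognition task in several ways.

- One can restrict the potentials, as in associative networks [26].
- One can learn with a linear programming relaxation [9, 13], which changes the objective. Finley and Joachims [7] compare relaxations with heuristic oracles, and their bounds for the latter depend on an approximation ratio of the oracle.
- Müller and Behnke [21] obtain exact solutions on particular data sets, without a polynomial time bound.
- Sontag et al. [25] prove that exact learning is NP-hard. They, and Samdani and Roth [24], show that local constraints suffice under additional conditions on the data or the potentials.

Recognition on planar and similar graphs has approximation schemes [2, 3, 12]. For general potentials their error is proportional to the number of pixels. This gives no relative guarantee for learning when the training loss is small. Indeed, we shall see that the SVM loss of a given classifier is NP-hard to approximate within any factor.

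In this report we show that the objective can still be minimized within a factor $1+\varepsilon$. A local search can be arranged so that its error is proportional to the number of mislabeled pixels. Under margin re-scaling with the Hamming loss, such an error only changes the required margin, and a slight enlargement of the parameter vector removes it.

This gives an approximation scheme for classifiers of bounded coupling on planar graphs and on all classes with strongly sublinear separators (Theorem 3.1). For the grid model of [8], a constant rate of random label noise implies the coupling bound with high probability on large enough training sets (Theorem 3.2). Under the Gap Exponential Time Hypothesis (Gap-ETH) we prove matching lower bounds (Corollary 4.1). Hence, among subgraph-closed classes, the exponent of $K$ can be polynomial in $B/\varepsilon$ exactly for those with strongly sublinear separators. Finally, unless P = NP, slack re-scaling has no such scheme on grids (Theorem 4.2), although the two re-scalings lead to QP tasks of the same form.

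Several tools come from other work. The graph decompositions are due to Baker [2] and to Lipton and Tarjan [15]. Local search on graphs with small separators is analyzed in [11]. Our condition on the recognition step is an additive form of the certified solutions of [16], obtained for planar independent set in [1]. The lower bounds use Marx's method of embedding a formula by a multicommodity flow [18]. Related classifications for constraint satisfaction appear in [23]. To our knowledge, the relative guarantee for the exact SVM and its matching lower bounds are new.

### Used notation

A graph has a set of pixels $\mathcal T$ and a set of edges $\mathcal E$. A labeling is a map $y\colon\mathcal T\to Y$, where $|Y|=K\ge2$. The Hamming loss $L(y,y')$ counts the pixels at which $y$ and $y'$ differ. Parameter vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write poly for a polynomial in the input length whose degree is an absolute constant.

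A separator of a graph with $N$ pixels is a set whose removal leaves components of at most $2N/3$ pixels. The separator exponent of a class of graphs is the infimum of those $a\ge0$ for which its members have separators of size $O(N^a)$. The class has strongly sublinear separators if this exponent is less than 1.

## 2 Support Vector Machines for Hidden Markov Networks

We are given examples $(x_1,y_1),\dots,(x_m,y_m)$, each with its own graph. A parameter vector $\boldsymbol w\in\mathbb R^d$ assigns to a labeling the score

$$
\langle \boldsymbol w,\Psi(x,y)\rangle=\sum_{t\in\mathcal T}q_t(y(t))+\sum_{tt'\in\mathcal E}g_{tt'}(y(t),y(t')). \tag{1}
$$

Every entry of every table $q_t$, $g_{tt'}$ is a linear function of $\boldsymbol w$ and may depend on $x$. For the training examples, the rational coefficients of these functions are listed in the input. For $\lambda>0$ put

$$
F_k^\lambda(y;\boldsymbol w)=\lambda L(y_k,y)+\langle \boldsymbol w,\Psi(x_k,y)-\Psi(x_k,y_k)\rangle .
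$$

The SVM with *margin re-scaling* and regularization constant $C>0$ minimizes

$$
Q(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+\frac Cm\sum_{k=1}^m\xi_k(\boldsymbol w),\qquad \xi_k(\boldsymbol w)=\max_yF_k^1(y;\boldsymbol w). \tag{2}
$$

We denote the minimizer by $\boldsymbol w^*$ and the minimum by $Q^*$. The dual variables $\alpha_{k,y}\ge0$ satisfy $\sum_y\alpha_{k,y}=C/m$, and each feasible $\boldsymbol\alpha$ gives a lower bound

$$
Q_D(\boldsymbol\alpha)=\sum_{k,y}\alpha_{k,y}L(y_k,y)-\frac12\Big\|\sum_{k,y}\alpha_{k,y}\big(\Psi(x_k,y_k)-\Psi(x_k,y)\big)\Big\|^2\le Q^* .
$$

*Slack re-scaling* replaces $\xi_k$ in (2) by

$$
\max_y L(y_k,y)\big(1+\langle \boldsymbol w,\Psi(x_k,y)-\Psi(x_k,y_k)\rangle\big). \tag{3}
$$

It is used only in Section 4.3.

The *interaction* of a pairwise table is

$$
I(g)=\max_{a,a',b,b'\in Y}\big(g(a,b)-g(a',b)-g(a,b')+g(a',b')\big). \tag{4}
$$

Exchanging $a$ and $a'$ changes the sign of the bracket, so $I(g)$ also bounds its absolute value. The *coupling* of a function $F$ of the form (1) is

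$$
\kappa(F)=\frac12\max_{t}\sum_{t':\,tt'\in\mathcal E}I(g_{tt'}),
$$

where the sum runs over all edges at $t$. Let $\kappa(\boldsymbol w)$ be the largest coupling of the score (1) over the training examples. This is a polyhedral seminorm in $\boldsymbol w$. It does not depend on the unary tables, and it places no condition on the signs or the shape of the pairwise ones. In particular, each $F_k^\lambda(\cdot;\boldsymbol w)$ has coupling at most $\kappa(\boldsymbol w)$.

## 3 Proposed algorithm

The algorithm replaces exact recognition by a weaker requirement. We call a labeling $\hat y$ *$\delta$-certified* for a function $F$ if

$$
F(y)\le F(\hat y)+\delta L(y,\hat y)\qquad\text{for all }y. \tag{5}
$$

Section 3.1 computes such labelings. Section 3.2 converts them into bounds on (2), and Section 3.3 uses the bounds in a QP solver.

### 3.1 Optimization over blocks of pixels

Let $F$ have the form (1), up to an additive constant, with $\kappa(F)\le B$. Fix a reference labeling $z$. Let $u_t(a)$ be the change of $F$ when the label of the single pixel $t$ is changed from $z(t)$ to $a$. Put

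$$
v_{tt'}(a,b)=g_{tt'}(a,b)-g_{tt'}(z(t),b)-g_{tt'}(a,z(t'))+g_{tt'}(z(t),z(t')).
$$

If $y$ differs from $z$ exactly on the set $S$, then

$$
F(y)-F(z)=\sum_{t\in S}u_t(y(t))+\sum_{tt'\in\mathcal E,\ t,t'\in S}v_{tt'}(y(t),y(t')). \tag{6}
$$

Since $|v_{tt'}|\le I(g_{tt'})$, the absolute values of the terms in the second sum add up to at most $B|S|$.

The following search uses a family of subsets of $\mathcal T$, called blocks.

**Algorithm 1: Block search**

1. Take any reference labeling, and choose $\hat y(t)\in\operatorname{argmax}_a u_t(a)$ for each pixel $t$.
2. For each block, maximize $F$ over the labelings that equal $\hat y$ outside the block.
3. If one of these labelings improves $F(\hat y)$ by more than $\delta/4$, make it the new $\hat y$ and go to Step 2. Otherwise return $\hat y$.

By (6), the initial labeling is within $2B|\mathcal T|$ of the maximum. Hence there are at most $8B|\mathcal T|/\delta$ updates, however large the unary tables are.

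**Lemma 3.1** *Let $\kappa(F)\le B$, where $B,\delta>0$, and put $\sigma=1+B/\delta$. With suitable blocks, Algorithm 1 returns a $\delta$-certified labeling in time*

1. *$K^{O(\sigma)}\,\mathrm{poly}$, if the graph is planar;*
2. *$2^{\sigma^{O(1)}}K^{O(\sigma^{a/(1-a)})}\,\mathrm{poly}$, if the graph belongs to a fixed subgraph-closed class with separators of size $O(N^a)$, $0<a<1$.*

PROOF: Let $\hat y$ be the returned labeling. Let $y\ne\hat y$ differ from it on $S$, and use (6) with $z=\hat y$. For $P\subseteq S$, let $\Delta(P)$ be the gain from copying $y$ into $\hat y$ on $P$. At termination, $\Delta(P)\le\delta/4$ whenever $P$ lies in a block. We have to show that $\Delta(S)\le\delta|S|$.

*Case 1.* Put $h=\lceil2B/\delta\rceil$. Partition the pixels into classes $X_0,\dots,X_h$ according to their breadth-first search depth modulo $h+1$. The blocks are the sets $\mathcal T\setminus X_j$. Each induces a graph with an efficiently computable tree decomposition of width $O(h)$ [2, 4]. Step 2 is therefore solved by dynamic programming in time $K^{O(h)}\mathrm{poly}$.

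Consider the sum of $\Delta(S\setminus X_j)$ over $j$. Every unary term of (6) occurs in it $h$ times. A pairwise term occurs $h$ times if its ends lie in one class, and $h-1$ times otherwise. Therefore

$$
h\Delta(S)\le\sum_{j=0}^h\Delta(S\setminus X_j)+B|S|\le(h+1)\frac\delta4+B|S| .
$$

It follows that $\Delta(S)\le\delta/2+\delta|S|/2\le\delta|S|$.

*Case 2.* We first recall the recursive decomposition of [15]. In the graph induced by $S$, repeatedly remove a separator from every component with more than $r$ pixels. Charge each separator evenly to the pixels of its component. A component of size $N$ charges $O(N^{a-1})$ to each of its pixels, and the successive components containing a pixel shrink by a factor of at least $3/2$. Thus the set $X$ of removed pixels has size $O(r^{a-1}|S|)$. Choose $r=O(\sigma^{1/(1-a)})$ so that

$$
|X|\le\frac{\delta|S|}{4B}.
$$

Call an edge heavy if its interaction is at least $\delta/(4r)$. The blocks are all sets of at most $r$ pixels that are connected by heavy edges. A pixel meets at most $8Br/\delta$ heavy edges, and each block is covered by a walk of length at most $2r$ along them. So there are at most $|\mathcal T|(1+8Br/\delta)^{2r}$ blocks. Recursive separation, found by exhaustive search, gives each block a tree decomposition of width $O(r^a)$. This proves the time bound.

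Now partition $S$ into pieces. Each pixel of $X$ is one piece, and the other pieces are the components of $S\setminus X$ with respect to heavy edges. Every piece is a block. An edge between two pieces either meets $X$, or is a light edge inside a component of at most $r$ pixels. By (6),

$$
\Delta(S)\le\sum_{\text{pieces }P}\Delta(P)+2B|X|+r|S|\frac{\delta}{4r}\le\Big(\frac14+\frac12+\frac14\Big)\delta|S| . \qquad∎
$$

### 3.2 Bounds on the objective

A certified labeling need not approximate $\xi_k(\boldsymbol w)$ within any factor. It does, however, bound the loss of a slightly longer parameter vector.

**Lemma 3.2** *Let $0<\delta<1/2$, and let $\hat y_k$ be $\delta$-certified for $F_k^{1-\delta}(\cdot;\boldsymbol w)$, $k=1,\dots,m$. Define*

$$
P(\boldsymbol w')=\frac12\|\boldsymbol w'\|^2+\frac Cm\sum_kF_k^1(\hat y_k;\boldsymbol w'). \tag{7}
$$

*Then $P\le Q$ everywhere, and*

$$
Q\Big(\frac{\boldsymbol w}{1-2\delta}\Big)\le\frac{P(\boldsymbol w)}{(1-2\delta)^2}. \tag{8}
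$$

PROOF: The first claim follows from (2). For the second, combine (5) with the triangle inequality $L(y,\hat y_k)\le L(y_k,y)+L(y_k,\hat y_k)$. This gives

$$
F_k^{1-2\delta}(y;\boldsymbol w)\le F_k^1(\hat y_k;\boldsymbol w)\qquad\text{for all }y.
$$

The left side equals $(1-2\delta)F_k^1(y;\boldsymbol w/(1-2\delta))$. Maximizing over $y$, we get

$$
0\le\xi_k\Big(\frac{\boldsymbol w}{1-2\delta}\Big)\le\frac{F_k^1(\hat y_k;\boldsymbol w)}{1-2\delta}\le\frac{F_k^1(\hat y_k;\boldsymbol w)}{(1-2\delta)^2}.
$$

Summing over $k$ with weight $C/m$ and adding the regularizer proves (8). ∎

### 3.3 QP solver

We select the points at which Algorithm 1 is called by the ellipsoid method [10]. This makes the running time polynomial in $\log C$.

From the input tables, compute a number $R\ge1$ that bounds all norms $\|\Psi(x_k,y)-\Psi(x_k,y_k)\|$ and satisfies $\kappa(\boldsymbol w)\le R\|\boldsymbol w\|$. If $n$ is the total number of training pixels, then $Q(\boldsymbol 0)=Cn/m$. Put

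$$
r_0=\big\lceil\sqrt{2Q(\boldsymbol 0)}\,\big\rceil,\qquad \mathcal D=\{\boldsymbol w\mid \kappa(\boldsymbol w)\le B,\ \|\boldsymbol w\|\le r_0\}.
$$

The set $\mathcal D$ contains a ball of radius $r_1=\min(r_0,B/R)$. On $\mathcal D$ we have

$$
Q\le Q_{\max}:=r_0^2/2+Q(\boldsymbol 0)+CRr_0 .
$$

If $\|\boldsymbol w\|\le1/(2R)$, then every $\xi_k(\boldsymbol w)\ge1/2$. Hence, everywhere,

$$
Q\ge Q_{\min}:=\min\big(C/2,\ 1/(8R^2)\big).
$$

**Algorithm 2: Learning of an HMN with relative precision $\varepsilon$**

1. Set $\delta=\varepsilon/16$ and $\zeta=\varepsilon Q_{\min}/(8Q_{\max})$. Initialize each working set $\mathcal W_k$ to contain $y_k$. Start with the ball of radius $r_0$ as the ellipsoid.
2. While the ellipsoid has at least the volume of a ball of radius $\zeta r_1$, let $\boldsymbol w_i$ be its center and do:

   (a) If $\boldsymbol w_i\notin\mathcal D$, cut the ellipsoid by a hyperplane separating $\boldsymbol w_i$ from $\mathcal D$.

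   (b) Otherwise, run Algorithm 1 on each $F_k^{1-\delta}(\cdot;\boldsymbol w_i)$ and add the result to $\mathcal W_k$. Form $P_i$ by (7). If $\nabla P_i(\boldsymbol w_i)=\boldsymbol 0$, go to Step 3. Otherwise keep the half-space $\langle\nabla P_i(\boldsymbol w_i),\boldsymbol w-\boldsymbol w_i\rangle\le0$.
3. Choose the iteration of Step 2(b) with the smallest $P_i(\boldsymbol w_i)$. Return
$$
\boldsymbol w=\frac{\boldsymbol w_i}{1-2\delta},\qquad Q_{up}=\frac{P_i(\boldsymbol w_i)}{(1-2\delta)^2},\qquad Q_{lo}=\min_{\kappa(\boldsymbol w')\le B}Q_{red}(\boldsymbol w'),
$$
where $Q_{red}$ is the objective (2) with the $k$-th maximum restricted to $\mathcal W_k$.

**Theorem 3.1** *Consider margin re-scaling with the Hamming loss. Let $B>0$, $0<\varepsilon\le1$ and $\sigma=1+B/\varepsilon$. Assume that the training graphs are planar, or that they belong to a fixed subgraph-closed class with separators of size $O(N^a)$, $0<a<1$. Then the output of Algorithm 2 satisfies $\kappa(\boldsymbol w)\le2B$ and*

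$$
Q(\boldsymbol w)\le Q_{up}\le(1+\varepsilon)Q_{lo}\le(1+\varepsilon)\min_{\kappa(\boldsymbol w')\le B}Q(\boldsymbol w').
$$

*In particular, $Q(\boldsymbol w)\le(1+\varepsilon)Q^*$ if $\kappa(\boldsymbol w^*)\le B$. The running times in the two cases are*

$$
K^{O(\sigma)}\,\mathrm{poly}\qquad\text{and}\qquad 2^{\sigma^{O(1)}}K^{O(\sigma^{a/(1-a)})}\,\mathrm{poly}.
$$

PROOF: The ellipsoid method, with its standard rounding [10], leaves Step 2 after $O(d^2\log(r_0/(\zeta r_1)))$ iterations. This number is polynomial in the input length. The value $Q_{lo}$ is the minimum of an explicit convex QP of polynomial size, with one auxiliary variable for each interaction. The time bounds now follow from Lemma 3.1.

For every iteration of Step 2(b) we have $P_i\le Q_{red}\le Q$. This gives the last inequality of the theorem. Lemma 3.2 gives the first one, and $\kappa(\boldsymbol w)\le B/(1-2\delta)\le2B$.

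It remains to prove the middle inequality. Let $\boldsymbol w^\circ$ attain $Q_{lo}$. Since $\frac12\|\boldsymbol w^\circ\|^2\le Q_{lo}\le Q(\boldsymbol 0)$, this vector lies in $\mathcal D$. The set $\boldsymbol w^\circ+\zeta(\mathcal D-\boldsymbol w^\circ)$ is contained in $\mathcal D$ and contains a ball of radius $\zeta r_1$. By convexity, $Q_{red}\le Q_{lo}+\zeta Q_{\max}$ on this set.

If the loop ends by the volume test, some point $\boldsymbol w'$ of this set has been cut off. This can happen only in Step 2(b). For that iteration, convexity of $P_i$ gives

$$
P_i(\boldsymbol w_i)\le P_i(\boldsymbol w')\le Q_{red}(\boldsymbol w')\le Q_{lo}+\frac{\varepsilon Q_{\min}}8 .
$$

If the loop ends at a zero gradient, then $P_i(\boldsymbol w_i)\le P_i(\boldsymbol w^\circ)\le Q_{lo}$, so the same bound holds.

We have $(1-2\delta)^{-2}\le1+\varepsilon/3$ and $Q_{\min}\le Q(\boldsymbol w)\le Q_{up}$. Consequently

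$$
Q_{up}\le\Big(1+\frac\varepsilon3\Big)Q_{lo}+\frac\varepsilon6Q_{up}.
$$

For $\varepsilon\le1$ this implies $Q_{up}\le(1+\varepsilon)Q_{lo}$. ∎

### 3.4 Application to image segmentation

The learned classifier can also be used without exact recognition. Let $(x,y)$ be a new example, and let $\xi$ be its loss as in (2). If $\hat y$ is $\delta$-certified for the plain score (1), with $\delta<1$, then

$$
\xi\ge L(y,\hat y)+\langle \boldsymbol w,\Psi(x,\hat y)-\Psi(x,y)\rangle\ge(1-\delta)L(y,\hat y).
$$

Thus, whenever Lemma 3.1 applies to the new input, Algorithm 1 predicts with Hamming error at most $\xi/(1-\delta)$. It recovers $y$ exactly if $\xi<1-\delta$.

We now turn to the segmentation model of [8]. The graphs are grids with four neighbors per inner pixel, and edges are directed rightwards and downwards. The observations $x(t)$ take $N_X$ values. The vector $\boldsymbol w$ consists of one table $q(x(t),y(t))$ shared by all pixels and one arbitrary table $g$ shared by all edges. Hence $\kappa(\boldsymbol w)\le2I(g)$.

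Fix arbitrary training images. We call the random training labels *$\pi$-uncertain* if, conditionally on all other training labels, each label takes each value with probability at least $\pi>0$. For instance, start with arbitrary labelings and redraw each label uniformly and independently with probability $\eta$. The result is $\eta/K$-uncertain. Labels drawn from a Gibbs distribution on the grid with bounded potentials are also $\pi$-uncertain, with $\pi$ independent of the image size.

For such data the coupling bound follows from the data, whatever the value of $C$.

**Theorem 3.2** *Consider the above grid model with margin re-scaling and the Hamming loss. Let each image have size at least $3\times3$, let $n$ be the total number of pixels, and let the labels be $\pi$-uncertain. With probability at least*

$$
1-N_XK^5\exp\Big(-\frac{\pi^2n}{400N_XK^3}\Big),
$$

*the following holds for all $C>0$ and $0<\varepsilon\le1$. In time $K^{O(1/(\pi^2\varepsilon))}\,\mathrm{poly}$ one can find $\boldsymbol w$ and a dual feasible $\boldsymbol\alpha$ with*

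$$
Q(\boldsymbol w)-Q_D(\boldsymbol\alpha)\le\varepsilon\,Q_D(\boldsymbol\alpha).
$$

PROOF: Choose $J\ge n/25$ disjoint $3\times3$ windows in the images. The *context* of a window consists of the observation at its center and the labels to the left of, above and below the center. There are at most $D=N_XK^3$ contexts. The *type* of a window is the pair formed by the labels of the center and of its right neighbor.

Condition on all labels that do not enter the types. This fixes the contexts. Let $J_c$ windows have context $c$, and call $c$ frequent if $J_c\ge J/(2D)$. The frequent contexts account for at least $J/2$ windows.

Reveal the types one at a time. Each value has conditional probability at least $\pi^2$. So the number of windows with context $c$ and a given type stochastically dominates a binomial variable with parameters $J_c$ and $\pi^2$. By the Chernoff bound, it is less than $\pi^2J_c/2$ with probability at most $\exp(-\pi^2J_c/8)$. Take a union bound over the frequent contexts and the $K^2$ types. With the stated probability, every type occurs at least $\pi^2J_c/2$ times in every frequent context. Assume that this event holds.

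Fix labels $a\ne a'$ and $b\ne b'$. Within each context, form as many disjoint pairs as possible, each consisting of a window of type $(a',b)$ and a window of type $(a,b')$. There are at least $\pi^2J/4$ pairs. In each pair, change the first center to $a$ and the second to $a'$. The resulting labelings $\bar y_1,\dots,\bar y_m$ do not depend on $\boldsymbol w$.

No two centers are adjacent, so the changes of the score add up. Within a pair, the terms involving the common context cancel. What remains is

$$
g(a,b)-g(a',b)+g(a',b')-g(a,b').
$$

Put the labelings $\bar y_k$, for all choices of $a,a',b,b'$, into the initial working sets of Algorithm 2. If $I(g)>0$, the choice attaining (4) gives

$$
Q_{red}(\boldsymbol w)\ge\frac Cm\cdot\frac{\pi^2J}4\,I(g)\ge Q(\boldsymbol 0)\,\frac{\pi^2\kappa(\boldsymbol w)}{200}.
$$

Since $Q_{red}(\boldsymbol 0)\le Q(\boldsymbol 0)$, the unconstrained minimizer of $Q_{red}$ has coupling at most $B=200/\pi^2$.

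Run Algorithm 2 with this $B$. Then $Q_{lo}$ is the unconstrained minimum of $Q_{red}$. Solve the dual of this reduced QP and extend its solution by zeros. The result is a feasible $\boldsymbol\alpha$ for the full dual with $Q_D(\boldsymbol\alpha)=Q_{lo}$. The claim follows from Theorem 3.1. ∎

The conclusion is the scale-invariant bound on the duality gap used as a stopping condition in [8]. Here it holds for the exact primal objective of a general grid HMN.

## 4 Lower bounds

We now show that the bound on the coupling, the structure of the graph and the choice of re-scaling all matter. The hard instances have one example and one parameter. Their features depend on the position of the pixel, as allowed in Section 2. The bounds apply to algorithms that return only a parameter vector, without its objective value.

### 4.1 From labeling problems to learning

One label is called *off* and the others are called *on*. The training labeling $y_1$ is off everywhere. We abbreviate $L(y_1,y)$ to $L(y)$.

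**Lemma 4.1** *Let $V\ge0$ be a sum of pairwise tables with $V(y_1)=0$. Suppose that one of two cases holds:*

- *(A) $V(y)=0$ for some $y\ne y_1$;*
- *(B) $V(y)\ge L(y)$ for all $y$.*

*For $0<\varepsilon\le1$, consider the instance of (2) with $d=m=1$, $\Psi=-L-\varepsilon V$ and $C=4/\varepsilon$. Then $\kappa(w^*)\le\varepsilon\kappa(V)$. Any $w$ with $Q(w)\le(1+\varepsilon)Q^*$ satisfies $w\ge1-\varepsilon/4$ in case (A) and $w<1-\varepsilon/4$ in case (B).*

PROOF: The loss is

$$
\xi(w)=\max_y\big((1-w)L(y)-w\varepsilon V(y)\big).
$$

Since $Q(1)=1/2$, we have $|w^*|\le1$, which gives the coupling bound.

In case (A), $C(1-w)\le Q(w)\le1$, so $w\ge1-\varepsilon/4$.

In case (B), $\xi(1/(1+\varepsilon))=0$, and so $Q^*\le\frac12(1+\varepsilon)^{-2}$. Thus $w\le(1+\varepsilon)^{-1/2}<1-\varepsilon/4$. ∎

### 4.2 Optimality of the exponent

We use Gap-ETH [5, 17] in its bounded-occurrence form, obtained by the linear-size reduction of [22]. It asserts that there are constants $c_0,\gamma,D_0>0$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs at most $D_0$ times. No algorithm running in time $O(2^{c_0M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

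Let $H$ be a connected graph with $N$ pixels. A routing assigns to each ordered pair $(s,z)$ a random path $P_{sz}$ from $s$ to $z$. The load of a pixel or an edge $e$ is

$$
\omega_e=\frac1N\sum_{s,z}\Pr(e\in P_{sz}).
$$

The *congestion* $\rho(H)\ge1$ is the minimum, over routings, of the largest load of a pixel. By linear programming it is attained with rational probabilities.

**Theorem 4.1** *Assume Gap-ETH. There are constants $c,c'>0$ such that the following holds. Fix a rational $0<\varepsilon\le1$ and a connected graph $H$ with $N$ pixels and congestion $\rho$, where $cN/\rho\ge3$. Consider instances of (2) on $H$ with $d=m=1$, $C=4/\varepsilon$, $\kappa(w^*)\le c'\varepsilon\rho$ and an arbitrary number $K$ of labels. No algorithm solves them within a factor $1+\varepsilon$ in time $O(K^{cN/\rho})$.*

PROOF: Fix an optimal routing. Take a formula as in Gap-ETH, with $M$ large in terms of $H$.

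*Wires.* Distribute the clauses evenly over the pixels, and do the same with the variables. A pixel hosts at most $2M/N$ clauses. For each occurrence of a variable in a clause, create a wire that carries the variable from its host $s$ to the host $t$ of the clause. Each pixel receives at most $c_1M/N$ ends of wires, where $c_1$ depends only on $D_0$.

As in [28], choose a uniform pixel $z$, and lead the wire along $P_{sz}$ and then backwards along $P_{tz}$. The expected number of wires visiting a pixel or an edge $e$ is at most $c_1(M/N)\omega_e$.

For fixed $H$ there are finitely many pairs $(s,t)$ and finitely many such walks. We can therefore assign the wires of each pair to its walks deterministically and in the prescribed proportions. The rounding error is at most one per walk, and walks of probability zero are not used. For large $M$, at most

$$
2c_1\frac MN\,\omega_e \tag{9}
$$

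wires then visit $e$.

*Labels.* An on label of a pixel is an assignment to the variables carried by the wires visiting it. The assignment must satisfy all clauses hosted there. If some pixel has no such assignment, the formula is unsatisfiable and we stop. Otherwise, by duplicating labels, we obtain a common label set with

$$
K\le1+2^{2c_1\rho M/N}.
$$

An edge is *violated* if exactly one of its ends is off. It is also violated if both ends are on and disagree on a variable carried across it. Let $W(y)$ be the sum of $\omega_e$ over the violated edges. A satisfying assignment gives a labeling that is on everywhere and has $W=0$.

*Unsatisfiable formulas.* Suppose that every assignment violates at least $\gamma M$ clauses. Let $S$ be the set of on pixels of a labeling $y$. Every path between $S$ and its complement contains a violated edge. Hence

$$
W(y)\ge\frac{2|S|(N-|S|)}N\ge\min(|S|,N-|S|). \tag{10}
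$$

Assume that $|S|>N/2$. Give each variable the value stored at its host if the host is on, and an arbitrary value otherwise. If the host of a clause is on and none of its wires crosses a violated edge, then the clause is satisfied. By (9) and (10),

$$
\gamma M\le\frac{2M}N(N-|S|)+2c_1\frac MNW(y)\le(2+2c_1)\frac MNW(y).
$$

Put $c_2=\min(1,\gamma/(2+2c_1))$. Using (10) when $|S|\le N/2$, we obtain $W(y)\ge c_2L(y)$ for all $y$.

*Conclusion.* The function $V=W/c_2$ satisfies the hypothesis of Lemma 4.1. An edge has interaction at most $2\omega_e/c_2$, and the loads of the edges at a pixel sum to at most $2\rho$. Thus $\kappa(V)\le c'\rho$ with $c'=2/c_2$.

By Lemma 4.1, a $(1+\varepsilon)$-approximate solution decides the formula. Building the tables takes time $2^{4c_1\rho M/N}M^{O(1)}$, and $\rho/N\le c/3$. Together with the assumed algorithm, the total time is $O(2^{3cc_1M})$. For $c=c_0/(3c_1)$ this contradicts Gap-ETH. ∎

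To apply the theorem to classes of graphs, we use the max-flow min-cut theorem for uniform flows with vertex capacities [6, 14], in the form also used in [18]. It states that the pixels of an $N$-pixel graph of congestion $\rho$ can be partitioned into $A,X,A'$ such that no edge joins $A$ to $A'$, $|A|\le|A'|$, $A\cup X\neq\emptyset$, and

$$
|X|\le O\Big(\frac{\log N}\rho\Big)\,|A\cup X|. \tag{11}
$$

For a disconnected graph we put $\rho=\infty$ and take $X=\emptyset$.

**Corollary 4.1** *Assume Gap-ETH and fix a rational $0<\varepsilon\le1$. Suppose that, given $B\ge\kappa(\boldsymbol w^*)$, an algorithm solves all instances of (2) on a class $\mathcal G$ within a factor $1+\varepsilon$ in time $f(\sigma)K^{e(\sigma)}\mathrm{poly}$. Here $\sigma=1+B/\varepsilon$ and $f$ is arbitrary.*

1. *If $\mathcal G$ contains all square grids, then $e(\sigma)$ is not $o(\sigma)$.*
2. *If $\mathcal G$ is subgraph-closed with separator exponent $a>0$, then $e(\sigma)$ is not $O(\sigma^b)$ for any $b<a/(1-a)$. For $a=1$ this holds for every $b$.*
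3. *The class $\mathcal G$ does not contain all complete graphs.*

PROOF: For fixed $H$, the instances of Theorem 4.1 have length $K^{O(1)}$. So the factor poly adds only a constant to the exponent.

1. On the $\ell\times\ell$ grid, route first along a row and then along a column. This gives $\rho\le2\ell$ and $N/\rho\ge\ell/2$. Taking $B=2c'\varepsilon\ell$, we get $e(1+2c'\ell)\ge c\ell/2-O(1)$.

2. Let $0<a'<a''<a$. We claim that $\mathcal G$ has arbitrarily large members with $\rho\le N^{1-a'}$. Otherwise, by (11), every large member has a partition with $|X|\le N^{a''-1}|A\cup X|$.

   Start with a large member on $N_0$ pixels. While more than $2N_0/3$ pixels remain, take such a partition and continue with $A'$. Each discarded set $A$ has at most $N_0/2$ pixels. The union of the sets $X$ is therefore a separator, of size at most $(2N_0/3)^{a''-1}N_0=O(N_0^{a''})$. This contradicts $a''<a$ and proves the claim.

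   For the members given by the claim, Theorem 4.1 yields
   $$
   e(1+c'N^{1-a'})\ge cN^{a'}-O(1).
   $$
   Since $a'$ can be arbitrarily close to $a$, the statement follows.

3. A complete graph has $\rho\le2$. Thus the finite number $e(1+2c')$ would be at least $cN/2-O(1)$ for every large $N$, which is impossible. ∎

Theorem 3.1 attains every power $b>a/(1-a)$ when $a<1$. The separator exponent therefore determines the infimum of the attainable powers.

### 4.3 Slack re-scaling and unbounded coupling

The remaining bounds use a fixed number of labels and do not need Gap-ETH.

**Theorem 4.2** *On grids with 19 labels and $d=m=1$, each of the following tasks is NP-hard:*

1. *minimizing the slack re-scaled objective within a factor 2, given that its minimizer has coupling at most 8;*
2. *minimizing (2) within a factor 2, with no bound on the coupling;*
3. *minimizing (2) within a factor $1+1/N$, where $N$ is the number of pixels, given that $\kappa(w^*)\le4$;*
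4. *deciding whether $\xi_1(w)=0$ in (2), for a given $w$ with $\kappa(w)\le4$.*

PROOF: We reduce from graph 3-coloring. Take a grid with a row for each vertex and a column for each edge of the given graph. An on label in row $i$ and column $j$ consists of a color for vertex $i$ and two distinct colors for the ends of edge $j$. If $i$ is an end of $j$, the two colors given to it must agree. There are at most 18 such labels, and we duplicate some of them where necessary.

A grid edge is violated in three situations:

- exactly one of its ends is off;
- it is horizontal, and its ends are on with different vertex colors;
- it is vertical, and its ends are on with different pairs of colors.

Let $W(y)$ count the violated edges. Then $\kappa(W)\le4$. A labeling $y\ne y_1$ with $W(y)=0$ is on everywhere, and one exists exactly when the graph is 3-colorable. Otherwise $W(y)\ge1$ for all $y\ne y_1$.

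Consequently $V=NW$ satisfies the hypothesis of Lemma 4.1. The choice $\varepsilon=1$ proves statement 2, and $\varepsilon=1/N$ proves statement 3. For the latter instance, $\xi_1(1/(1+\varepsilon))$ is zero exactly when the graph is not colorable. This proves statement 4.

For statement 1, use (3) with $\Psi=-L/N-2W$ and $C=4$. Every $y\ne y_1$ has $\Psi(y)\le-1$, so $w=1$ has zero loss. The optimum is therefore at most $1/2$, and the minimizer has absolute value at most 1 and coupling at most 8.

If the graph is colorable, the loss at $w$ is at least $N(1-w)$. A 2-approximate solution has objective at most 1, so $w\ge3/4$.

If the graph is not colorable, then $\Psi(y)\le-2$ for all $y\ne y_1$. Now $w=1/2$ has zero loss and the optimum is at most $1/8$. A 2-approximate solution then has $w\le1/\sqrt2<3/4$. ∎

## 5 Conclusions

We have shown that NP-hardness of recognition does not prevent nearly optimal SVM learning of an HMN with arbitrary pairwise potentials. With margin re-scaling, the Hamming loss and coupling at most $B$, block search yields a $(1+\varepsilon)$-approximation on every subgraph-closed class with strongly sublinear separators. Under Gap-ETH, the exponent of $K$ is optimal up to a constant factor on grids, and the best power of $B/\varepsilon$ on any subgraph-closed class is determined by its separator exponent. For the grid model of [8] with $\pi$-uncertain labels and enough pixels, the coupling bound and a duality certificate follow with high probability. Slack re-scaling has no corresponding scheme unless P = NP.

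The running times are worst-case bounds, and we make no claim of practical speed. Two questions remain open. Our lower bounds use position-dependent features, so they do not settle the best exponent for the translation-invariant model. On bounded-degree expanders they need $B/\varepsilon$ of order $\log N$, so they do not decide whether every such family is hard at constant coupling.

## References

[1] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan. Bilu–Linial stability, certified algorithms and the independent set problem. In *ESA*, 2019.

[2] B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[3] N. Bansal, S. Bravyi, and B.M. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. *Quantum Information and Computation*, 9, 2009.

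[4] H.L. Bodlaender. A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209, 1998.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[6] U. Feige, M. Hajiaghayi, and J.R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38(2), 2008.

[7] T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. In *ICML*, 2008.

[8] V. Franc and V. Hlaváč. A novel algorithm for learning support vector machines with structured output spaces. Research Report CTU–CMP–2006–04, Czech Technical University, 2006.

[9] V. Franc and B. Savchynskyy. Discriminative learning of max-sum classifiers. *Journal of Machine Learning Research*, 9, 2008.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

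[11] S. Har-Peled and K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. *SIAM Journal on Computing*, 46(6), 2017.

[12] K. Jung, P. Kohli, and D. Shah. Local rules for global MAP: When do they work? In *NIPS*, 2009.

[13] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007. For later analyses of relaxed learning see [19, 20].

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[15] R.J. Lipton and R.E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3), 1980.

[16] K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. In *ITCS*, 2020.

[17] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

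[18] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[19] A.F.T. Martins, N.A. Smith, and E.P. Xing. Polyhedral outer approximations with application to natural language parsing. In *ICML*, 2009.

[20] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In *ICML*, 2016.

[21] A.C. Müller and S. Behnke. Learning a loopy model for semantic segmentation exactly. arXiv:1309.4061, 2013.

[22] C.H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[23] M. Romero, M. Wrochna, and S. Živný. Pliability and approximating Max-CSPs. *Journal of the ACM*, 70(6), 2023.

[24] R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

[25] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

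[26] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[27] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6, 2005.

[28] L.G. Valiant. A scheme for fast parallel communication. *SIAM Journal on Computing*, 11(2), 1982.
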